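# In-Place Processor-Oblivious Semiring Matrix Multiplication with Logarithmic Span and Optimal Serial Cache Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang's STAR algorithm multiplies $n\times n$ matrices over a semiring with $O(n^3)$ work, $O(n^2)$ space and optimal serial cache complexity. It takes the processor count $p$ as a parameter and has span $O(\sqrt p\log n)$. We reduce the span to $O(\log n)$, remove the parameter, and keep the work and serial cache bounds. On matrices in Z-Morton layout, our algorithm needs only $O(p\log n)$ extra words under any busy-leaves schedule. It adapts to the schedule through ordinary reads and writes of sequentially consistent memory. Some adaptation is necessary: for $p\le n^2$, a classical fork-join algorithm with a schedule-independent computation, optimal work and optimal serial cache complexity needs span $\Omega(\sqrt p)$ to run in $O(n^2)$ space under randomized work stealing.

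## I. Introduction

| Algorithm | Span $T_\infty$ | Space $S_p$ | Serial cache $Q_1$ | Uses $p$ |
|---|---|---|---|---|
| CO2 [2] | $O(n)$ | $O(n^2)$ | $O(Q^*)$ | no |
| CO3 with stack allocation [6, 7] | $O(\log^2 n)$ | $O(p^{1/3}n^2)$ | $O(Q^*)$ | no |
| SAR-MM [1] | $O(\log n)$ | $O(p^{1/3}n^2)$ | $O(Q^*)$ | no |
| STAR-MM [1] | $O(\sqrt p\log n)$ | $O(n^2)$ | $O(Q^*)$ | yes |
| **RELAY-MM** (Theorem 3) | $O(\log n)$ | $3n^2+O(p\log n)$ | $O(Q^*)$ | no |

*Fig. 1. Bounds for algorithms with $O(n^3)$ work. Here $M$ is the cache size, $B$ is the line size, and $Q^*=n^3/(B\sqrt M)+n^2/B$. The bounds from [1] charge $O(1)$ span for a matrix addition. Ours charge for every binary fork and every stack frame.*

A processor-oblivious algorithm describes its parallelism and lets a runtime scheduler distribute the tasks. For matrix multiplication (MM) over a semiring, we want such an algorithm to be economical in work, span, space and cache misses at once.

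The usual recursion produces eight half-size products, two for each quadrant of the output. The algorithm CO2 runs them in two rounds of four, so it needs no temporary matrix but has linear span. The algorithm CO3 runs all eight together, and pays with a temporary matrix in every call. Tang [1] reduced this cost by allocating lazily. His main theorem combines the two strategies to obtain $O(n^2)$ space, $O(Q^*)$ serial misses and $O(\sqrt p\log n)$ span, for $p=o(n^2/\log^2 n)$.

This leaves the question of whether the factor $\sqrt p$ is necessary. The answer depends on whether the computation may react to its schedule.

**Our Contributions (Fig. 1):** All results are in the models of Section II.

- RELAY-MM has $O(n^3)$ work and $O(\log n)$ span in every execution, and $O(Q^*)$ serial misses. It knows none of $p$, $M$ and $B$. Its space under busy-leaves schedules is $3n^2+o(n^2)$ throughout Tang's range of $p$ (Theorem 3).
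- Its locality survives parallel execution. Under randomized work stealing it incurs $O(Q^*+\sqrt{p\log n}\,n^2/B+pn\log n)$ misses with high probability (Corollary 5).
- Consider any classical execution with linear speedup and $O(n^2)$ space. If it moves $O(n^3/\sqrt M)+R$ words for all cache sizes $M$, then $R=\Omega(\sqrt p\,n^2)$ (Theorem 6). Our parallel overhead is thus within $O(\sqrt{\log n})$ of the best possible when $pB^2\log n\le n^2$.
- For $p\le n^2$, a schedule-independent classical algorithm with optimal work and serial cache complexity needs space $\Omega(p^{1/3}n^2/T_\infty^{2/3})$ under randomized work stealing, with high probability (Theorem 7).

**Organization:** Section II fixes the models. Section III builds and analyzes the algorithm. Section IV proves the lower bounds. Section V concludes and reviews related work.

## II. Cost Models and Programming Model

**Parallel Performance Model:** An execution of a binary fork-join program determines a series-parallel DAG of unit-cost instructions. The DAG may depend on the schedule. The *work* $T_1$ and the *span* $T_\infty$ (called time in [1]) are the maxima, over all executions, of its size and of its longest path. Semiring operations and index arithmetic, including bit interleaving, have unit cost.

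A schedule is *busy-leaves* if every live invocation without a live child has a processor working on it.

In *work stealing*, a processor at a fork pushes the right branch onto its deque and runs the left branch. An idle processor steals the oldest branch of some deque. A branch that is not stolen is run by its owner after the left branch ends. The last processor to reach a join continues past it. We use three standard facts, each of which concerns a single execution.

- **(W1)** The schedule is busy-leaves [4].
- **(W2)** The branches in a deque belong to nested forks, with older forks enclosing younger ones [4].
- **(W3)** With $\sigma$ steals, the left-to-right order of the DAG splits into at most $2\sigma+1$ intervals, each run by one processor without interruption ([19]; see [7, §3.1]).

*Randomized work stealing* (RWS) proceeds in unit steps. In each step, every busy processor executes an instruction and every idle processor tries a uniformly random deque. A nonempty deque that is tried loses its oldest branch.

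**Memory Model:** Memory is sequentially consistent. A word holds a semiring element or an index of $O(\log n)$ bits. Each processor has a private ideal cache [2] of $M$ words, in lines of $B$ words. A cached word must be reloaded after another processor writes it. False sharing is not charged. A subcomputation without steals keeps its frames on a contiguous stack.

We write $Q_1$ for the misses of the serial execution and $Q_p$ for the total on $p$ processors. For the upper bounds we assume that $B\le n$ and that $M/B$ exceeds a sufficiently large constant.

We take $n=2^h$ and store $\mathbf A$, $\mathbf B$ and $\mathbf C=\mathbf A\otimes\mathbf B$ in Z-Morton order. Other sizes and row-major inputs can be padded and converted by the usual quadrant recursion. This costs $O(n^2)$ work and space, $O(\log n)$ span and, with a tall cache $M=\Omega(B^2)$, $O(n^2/B)$ serial misses.

**Programming Model:** The statement `{a} ∥ {b}` forks a left branch `a` and a right branch `b`, and then joins them. Our code has no locks, read-modify-write instructions or waiting loops. Its branches communicate by reading and writing single words.

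## III. The RELAY-MM Algorithm

**Organization:** Section III-A gives a cache-efficient traversal that can be abandoned at any moment. Section III-B shows how another task takes over its remaining work without waiting. Sections III-C and III-D prove the bounds, and Section III-E discusses them.

We identify a *cell* $(i,j)$ with the integer whose bits are $i_{h-1}j_{h-1}\cdots i_0j_0$. We identify a *term* $x=(i,j,k)$ with the integer whose bits are $i_{h-1}j_{h-1}k_{h-1}\cdots i_0j_0k_0$. Put $\mathrm{cell}(x)=(i,j)$ and $\mathrm{val}(x)=\mathbf A_{ik}\otimes\mathbf B_{kj}$.

A *region* is the set of cells with a given bit prefix, and a *box* is the set of terms with a given bit prefix. Fixing the next bit splits either into a lower and an upper half. A box with $3e$ free bits is a *cube* of side $s=2^e$. It involves one contiguous block of $s^2$ words in each matrix. For a region $Y$ and an integer $z$, let
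$$L(Y,z)=\{x\ge z:\mathrm{cell}(x)\in Y\}.$$

We can test in constant time whether a box $U$ meets $L(Y,z)$. The bits prescribed by $U$ and $Y$ must agree, and setting all other bits to 1 must give a term that is at least $z$.

```text
RELAY-MM
1  set C to zero by a balanced parallel loop
2  C[0] ← RELAY(all cells, 0, cell 0)

RELAY(X, z, c)                      // c ∈ X is the reserved cell
1  if X = {c}: return DOT(c, z)
2  X0 ← the half of X containing c;  Y ← the other half
3  stop ← false;  done ← false;  cur ← −1;  last ← −1
4  {done ← SWEEP(all terms)} ∥ { {r ← RELAY(X0, z, c)} ∥ {TAKE} }
5  if TAKE passed its line 1:
6      if last < y:  C[c'] ← C[c'] ⊕ val(y)
7      C[c'] ← C[c'] ⊕ r'
8  return r

TAKE
1  if done: return
2  stop ← true
3  y ← cur
4  c' ← (the first cell of Y if y = −1, otherwise cell(y))
5  r' ← RELAY(Y, max(z, y+1), c')

SWEEP(U)                            // U0, U1: lower and upper half of U
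1  if U ∩ L(Y,z) = ∅: return true
2  if U = {x}:
3      cur ← x                      // announce x
4      if stop: return false
5      C[cell(x)] ← C[cell(x)] ⊕ val(x);  last ← x      // add x
6      return true
7  ok ← false
8  {ok ← SWEEP(U0)} ∥ {if ok then b ← SWEEP(U1) else b ← false}
9  return b
```

*Fig. 2. TAKE and SWEEP use the variables of the enclosing RELAY call. The variables `x`, `ok` and `b` are local to each SWEEP invocation. DOT$(c,z)$ sums the $n$ terms of cell $c$ by a balanced parallel reduction, using zero in place of each term below $z$. It does not access $\mathbf C$.*

### A. An Interruptible Sweep

CO2 has good locality because it finishes one cube before returning to the same output block. Enforcing this order by joins is what lengthens its critical path. SWEEP follows such an order only as long as the schedule happens to permit it. If the right branch of line 8 starts too early, it gives up.

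A *sweep* is the tree of SWEEP invocations started by line 4 of one RELAY call. Call an invocation *full* if it passes line 1, its box contains no term below $z$, and it returns true.

**Lemma 1.** *Every sweep has the following properties in every execution.*

1. *It announces an initial segment of $L(Y,z)$ in increasing order. Each announced term except the last is added before the next one is announced.*
2. *An invocation on $U$ returns true only after adding all of $U\cap L(Y,z)$.*
3. *At each depth, at most two invocations pass line 1 without being full.*
4. *If the sweep adds $t$ terms, it has $O(t+\log n)$ invocations.*

*Proof.* Claims 1 and 2 follow together by induction on the box. The upper half is entered only after the lower half has returned true, and the parent returns true only if both halves do.

It also follows that at most one child of an invocation returns false, and that the parent then returns false. So the invocations returning false lie on one path. Any other invocation that passes line 1 and is not full has a box containing $z$. These lie on a second path, which proves claim 3.

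A full invocation with $3e$, $3e+1$ or $3e+2$ free bits has at least $e$ free bits of $k$, so it adds at least $2^e$ terms. Boxes at the same depth are disjoint. Hence there are at most $3\sum_{e\ge0}t/2^e=6t$ full invocations. Every invocation that ends at line 1 is the root or a child of one that does not. Claim 4 now follows from claim 3. ∎

### B. Taking Over Without Waiting

A stopped sweep may still have one update in progress, and that update may be delayed arbitrarily. Its successor must neither wait for the update nor touch the affected entry. TAKE therefore *reserves* that cell. The successor returns its contribution to the cell as a value, which is added after the join.

Reservations do not accumulate, because each call sweeps only the half of its region that excludes its own reserved cell.

**Lemma 2.** *A call RELAY$(X,z,c)$ accesses $\mathbf C$ only in $X\setminus\{c\}$. Suppose that no other task accesses those entries during the call. Then the call adds each term of $L(X,z)$ outside cell $c$ to its entry exactly once, and it returns the sum of the values of $L(\{c\},z)$. No two of its updates to the same entry overlap in time.*

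*Proof.* We use induction on $|X|$. The case $|X|=1$ is the definition of DOT.

Let $|X|>1$. The recursive call on $X_0$ accesses only $X_0\setminus\{c\}$. The sweep, TAKE and lines 6–7 access only $Y$. This proves the first assertion and lets us apply the induction hypothesis to $X_0$. It remains to account for $L(Y,z)$.

If TAKE reads `done` as true, the sweep has added all of $L(Y,z)$ by Lemma 1.

Otherwise TAKE sets `stop` and then, at some time $\tau$, reads $y$ from `cur`. By Lemma 1, every term of $L(Y,z)$ below $y$ was added before $\tau$. A term above $y$ can be announced only after $\tau$. Its invocation then sees `stop` and does not add it. Thus the only access to $\mathbf C$ that the sweep can make after $\tau$ is the update for $y$, which is in cell $c'$.

The call made by TAKE therefore has exclusive use of $Y\setminus\{c'\}$. By induction it handles exactly the terms of $L(Y,z)$ above $y$, and it returns those of cell $c'$ in $r'$.

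After the join the sweep has ended. If $y=-1$, it added nothing and line 6 does nothing. If $y\ge0$, then `last` equals $y$ when the sweep added $y$, and is smaller otherwise. So line 6 adds $y$ exactly when it is missing. Line 7 supplies the remaining terms. ∎

The control variables have no concurrent writes either. After initialization, `cur` and `last` are written by leaves that run one after another, and every other variable has a single writer.

### C. Time, Space and Cache Bounds

**Theorem 3.** *In the models of Section II, RELAY-MM computes the product of two $n\times n$ matrices over any semiring without knowing $p$, $M$ or $B$.*

1. *Every execution has $O(n^3)$ work and $O(\log n)$ span.*
2. *Every busy-leaves execution on $p$ processors uses $3n^2+O(p\log n)$ words.*
3. *Every work-stealing execution with $\sigma$ steals incurs*
$$O\!\left(\frac{n^3}{B\sqrt M}+\sqrt{\sigma+1}\,\frac{n^2}{B}+\sigma n\right)$$
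*cache misses. In particular, $Q_1=O(Q^*)$.*

*Proof.* Correctness is Lemma 2 applied to the root call.

**Work bound:** Each region is the argument of at most one RELAY call, so there are fewer than $2n^2$ calls. The sweeps add at most $n^3$ terms altogether. By Lemma 1 they cost $O(n^3+n^2\log n)$. There are at most $n^2$ calls of DOT, each costing $O(n)$.

**Time bound:** The initial loop has span $O(\log n)$. After it, every invocation executes $O(1)$ instructions of its own, and its calls lie in mutually parallel branches. A path in the DAG therefore descends and ascends a single branch of the invocation tree. Such a branch has $O(h)$ levels of RELAY and TAKE, followed by $O(h)$ levels of SWEEP or DOT.

**Space bound:** The live invocations form a tree with at most $p$ leaves and depth $O(\log n)$. Each has a frame of $O(1)$ words, and nothing else is allocated.

**Cache bound:** We proceed in four steps.

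*Step 1: the sizes of the swept regions.* A *chain* is a maximal sequence of RELAY calls linked by the call on $X_0$ in line 4. It begins at the root or at a call made by TAKE.

Consider a RELAY call in which no fork of line 4 or of the sweep is stolen. Its sweep runs serially and returns true before TAKE starts, so TAKE makes no call. These sets of forks are disjoint for different RELAY calls. Hence there are at most $\sigma+1$ chains.

The chains begin at distinct regions. There are $2^d$ regions of size $n^2/2^d$, so the $j$th largest starting region has size at most $2n^2/j$. A chain that starts at $X$ sweeps regions of sizes $|X|/2,|X|/4,\dots,1$. Therefore
$$\sum_{\text{sweeps}}\sqrt{|Y|}=O\Big(\sum_{j=1}^{\sigma+1}\frac n{\sqrt j}\Big)=O\big(n\sqrt{\sigma+1}\big).\tag{1}$$

*Step 2: cubes without steals.* Let $\beta$ be the least power of two with $\beta^2\ge B$. Let $\mu$ be the largest power of two with $\mu\le n$ and $\mu^2\le\epsilon M$, for a small constant $\epsilon$. Our assumptions give $\beta\le\mu$.

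Call an invocation *intact* if no fork in it or its descendants is stolen, and *broken* otherwise. An intact SWEEP invocation on a cube of side $s\le\mu$ runs on one processor without interruption. It uses three blocks of $s^2$ words, $O(1+\log s)$ contiguous stack words, and $O(1)$ words of enclosing frames. These fit in the cache together.

While it runs, no other processor writes a word that it uses until `stop` is set. After that it performs at most one more update. It therefore incurs $O(1+s^2/B)$ misses.

*Step 3: whole sweeps.* Consider a sweep over $Y$ that adds $t$ terms. Let $w$ be the largest power of two with $w^2\le|Y|$, so that $Y$ consists of one or two aligned $w\times w$ squares. A full invocation on a cube of side $s\le w$ adds all $s^3$ of its terms. For $s\ge w$, at most $2n/s$ cubes of side $s$ meet $L(Y,0)$.

Cut the sweep at the cubes of side $\max\{\beta,\min\{w,\mu\}\}$. Charge $O(1)$ misses to each invocation above the cut and to each one at the cut that ends at line 1. Charge the other invocations at the cut as though they were intact. There are three cases.

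- If $w\ge\mu$, at most $t/\mu^3$ invocations at the cut are full. The count in Lemma 1, with these cubes in place of terms, gives $O(t/\mu^3+\log n)$ invocations at or above the cut. The charge is
$$O\!\left(\frac{t}{B\mu}+\frac{\mu^2}B+\log n\right)=O\!\left(\frac t{B\mu}+\frac{nw}B\right),$$
since $nw/B\ge n/\sqrt B\ge\sqrt n$.
- If $\beta\le w<\mu$, there are $O(n/w)$ invocations at or above the cut. The charge is $O(nw/B)$.
- If $w<\beta$, there are $O(n/\beta)$ such invocations, each charged $O(1)$. A chain has $O(1+\log\beta)$ sweeps of this kind, so they cost $O(n)$ per chain.

The instructions of a chain outside its sweeps, including its DOT call, also cost $O(n)$. By (1) and $\sum t\le n^3$, the total so far is
$$O\!\left(\frac{n^3}{B\mu}+\sqrt{\sigma+1}\,\frac{n^2}B+(\sigma+1)n\right).\tag{2}$$

*Step 4: broken cubes.* A broken invocation on a cube of side $s$, at or below the cut, consists of $O(1)$ instructions and at most eight invocations on cubes of side $s/2$. Charge it $O(1+s^2/B)$. This pays for those instructions and for the intact subcubes. The broken subcubes are charged in the same way.

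For each $s$ there are at most $\sigma$ broken cube invocations in the whole execution. The sides $s\le\beta$ thus contribute $O(\sigma\log n)$.

If $s>\beta$, then $s\le w$. By Lemma 1, the invocations that are not full contribute $O(w^2/B)$ per sweep, which (1) absorbs into (2). Each term is added only once, so there are at most $(n/s)^3$ full invocations of this kind in the whole execution. Summing over powers of two, they contribute
$$O\Big(\sum_s\min\{\sigma,(n/s)^3\}\,\frac{s^2}B\Big)=O\Big(\sigma^{1/3}\frac{n^2}B\Big).$$

Finally, cut the initial loop at segments of $\Theta(B)$ words and charge it in the same way. It costs $O(n^2/B+\sigma\log n)$. The claim follows from (2), because $n^3/(B\mu)=O(Q^*)$ and $n\le n^2/B$. ∎

For algorithms that form all $n^3$ products and sum them, the work and span bounds are optimal. The serial cache bound is also optimal for them, by Hong and Kung [3].

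### D. Execution Under Randomized Work Stealing

The usual RWS bound [4] is stated for a fixed DAG, whereas ours depends on the scheduler's random choices. The path-counting proof (see [9]) extends to this case, as we now verify.

**Lemma 4.** *Suppose that every execution of a program has work at most $T_1$ and span at most $D$. With probability at least $1-\delta$, RWS makes $O(p(D+\log(1/\delta)))$ steal attempts and takes $O(T_1/p+D+\log(1/\delta))$ steps.*

*Proof.* A string $\pi\in\{\text{left},\text{right}\}^D$ selects a path through the DAG by specifying the turn at each successive fork. At the start of a step, the first unexecuted node $u$ of this path is determined by the past. Call the step *waiting* if $u$ is in a deque. Call a waiting step a *hit* if that deque is tried.

By (W2), each hit removes the right branch of a fork on the path. So there are at most $D$ hits. Given the past, a waiting step with $r\le p$ attempts is a hit with probability $1-(1-1/p)^r\ge r/(2p)$.

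Let $H_\pi$ count the hits, and let $A_\pi$ count the attempts made in waiting steps. Then $2^{-H_\pi}e^{A_\pi/(4p)}$ is a supermartingale, so
$$\Pr[A_\pi\ge a]\le2^De^{-a/(4p)}.$$
By a union bound, with probability at least $1-\delta$ every $\pi$ has $A_\pi\le4p(D\ln4+\ln(1/\delta))$.

Now walk backward from the final node, always moving to a predecessor that was executed last. The first unexecuted node of this path is ready at every step. Hence each step either executes a node of the path or is waiting. The total number of attempts is at most $pD+A_\pi$ for the corresponding $\pi$. The time bound follows because every processor works or attempts a steal in every step. ∎

**Corollary 5.** *Under RWS, for every $p$ and with high probability in $n$, RELAY-MM takes $O(n^3/p+\log n)$ steps and satisfies*
$$Q_p=O\!\left(\frac{n^3}{B\sqrt M}+\sqrt{p\log n}\,\frac{n^2}B+pn\log n\right).$$
*If $M=\Omega(B^2)$ and $pM\log n\le n^2$, this is $O(Q^*)$.*

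*Proof.* Lemma 4 gives the time bound and $\sigma=O(p\log n)$. Apply Theorem 3. Under the additional assumptions, $\sqrt{p\log n}\le n/\sqrt M$ and $pn\log n\le n^3/M=O(Q^*)$. ∎

### E. Discussions

A serial execution applies $n$ consecutive updates to most entries. The program permits this order but never requires it, much as SAR-MM lets two tasks share storage when they happen not to overlap. Corollary 5 confirms that the logarithmic span gives the usual running-time guarantee for every $p$.

For schedule-independent computations, parallel misses are commonly bounded by [5]
$$Q_p=O(Q_1+pT_\infty M/B).\tag{3}$$
This formula does not apply to RELAY-MM, which is why we analyzed steals directly. Substituting the span of STAR-MM into (3) gives an overhead of $p^{3/2}M\log n/B$. That overhead grows with $M$ and ours does not, but neither total bound is smaller for every $M$.

## IV. Lower Bounds for Classical Algorithms

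Call an execution *classical* if each output entry is obtained from its $n$ products by a binary tree of additions. Adding zero counts as copying. The nodes of these $n^2$ trees are its *operations*. The result of each operation occupies a word of its own, in memory or in a register, until its parent uses it. Control flow, randomness and synchronization are unrestricted. Space counts memory and registers, but not cached copies.

For a fixed execution, we define its *traffic* $W(M)$ as follows. Each processor performs its operations in their given order, using an initially empty private store of $M\ge3$ values. Operands must be in the store, and results appear there. Evictions are free, and loading an existing value costs one. Then $W(M)$ is the least possible total number of loads.

The traffic is nonincreasing in $M$. Counting registers as part of the cache, we also have $W(M)\le B\,Q_p$.

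### A. Space Versus Parallel Cache Overhead

The proof compares two cache sizes. Low traffic with very large caches means that partial sums rarely change processors. Limited space means that few partial sums are unfinished at once. Together these facts limit how often inputs can be reused in a smaller cache.

**Theorem 6.** *Fix constants $\alpha,\gamma\ge1$. Suppose that a classical execution on $p$ processors takes $T\le\alpha n^3/p$ steps and uses at most $S$ words, where $S\ge p$. Suppose also that*
$$W(M)\le\gamma n^3/\sqrt M+R\qquad\text{for all }M\ge\max\{3,S/p\}.$$
*Then $R=\Omega(n^3\sqrt{p/S})$, with a constant that depends only on $\alpha$ and $\gamma$.*

*Proof.* Delete every tree edge whose endpoints are executed by different processors. Call the remaining components *pieces*, and let $K$ be their number. Each piece belongs to one processor and one output cell.

There are $K-n^2$ deleted edges. Each of them forces a load, as does each of the $2n^2$ inputs, whatever the value of $M$. Letting $M\to\infty$ gives $K\le R$.

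Put $N=\lceil K/S\rceil$. Since $K\le pT$ and $S\ge p$, we have $N\le T$. Divide time into $N$ windows of at most $\ell=2T/N$ steps each. For a pair $q$ of a processor and a window, let $f_q\le\ell$ be the number of products computed. Let $u_q$ be the number of input entries these products use, and let $v_q$ be the number of output cells they belong to.

The Loomis–Whitney inequality [11] says that the squared size of a finite subset of $\mathbb Z^3$ is at most the product of the sizes of its three coordinate-plane projections. Thus $f_q^2\le u_q^2v_q$, and so $f_q^3\le\ell u_q^2v_q$. Since $\sum_q f_q=n^3$, Hölder's inequality gives
$$n^9\le\ell\Big(\sum_qu_q\Big)^2\sum_qv_q.\tag{4}$$

Suppose that a piece has operations on both sides of a window boundary. Being connected, it has an edge that crosses the boundary. The value on this edge occupies a word at that moment. So at most $S$ pieces cross any boundary. A piece with operations in $j$ windows crosses at least $j-1$ boundaries, and therefore
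$$\sum_qv_q\le K+(N-1)S\le2NS.$$
Write $H=n^3\sqrt{p/S}$. Substituting into (4) and using $T\le\alpha n^3/p$ yields
$$\sum_qu_q\ge\frac{H}{2\sqrt\alpha}.\tag{5}$$

Now take $M=\lceil16\alpha\gamma^2S/p\rceil\le17\alpha\gamma^2S/p$. An input used in a window is either in the store when the window begins or loaded during it. The stores start empty, and $(N-1)S<K\le R$. Hence
$$\sum_qu_q\le W(M)+p(N-1)M\le\frac H{4\sqrt\alpha}+(1+17\alpha\gamma^2)R.$$
Comparison with (5) proves the theorem. ∎

For $S=O(n^2)$, the additive overhead is therefore $\Omega(\sqrt p\,n^2/B)$ misses. When $pB^2\log n\le n^2$, the last term of Corollary 5 is at most the middle term. RELAY-MM is then within $O(\sqrt{\log n})$ of this bound.

### B. Space Versus Span for Static Programs

Call a program *static* if its DAG and the operands of its operations do not depend on the schedule. Deterministic race-free programs are static. A static program may take $p$ as a parameter. In that case its serial traffic refers to the left-to-right order of the DAG built for that $p$, as in (3).

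**Theorem 7.** *Let $p\le n^2$. Suppose that a static classical fork-join program has $O(n^3)$ work and serial traffic $W_1(M)=O(n^3/\sqrt M+n^2)$ for all $M\ge3$. With probability at least $1-1/n$, its RWS execution on $p$ processors uses space*
$$S=\Omega\big(p^{1/3}n^2/T_\infty^{2/3}\big).$$
*In particular, $O(n^2)$ space requires $T_\infty=\Omega(\sqrt p)$.*

*Proof.* The output alone gives $S\ge n^2\ge p$, which settles the case $T_\infty\ge\sqrt p$. Otherwise put $\lambda=pT_\infty$, so that $\lambda\le p^{3/2}\le n^3$. Since $T_\infty\ge\log_2n$, Lemma 4 gives $\sigma=O(\lambda)$ and $T=O(n^3/p)$ with the stated probability.

In each interval from (W3), the processor can imitate the optimal serial loading strategy. It needs at most $M$ additional loads, one at the first use of each value held by the serial store when the interval begins. Thus
$$W(M)\le W_1(M)+(2\sigma+1)M.$$

Let $M^*=\lceil3n^2/\lambda^{2/3}\rceil$. Use this inequality for $M\le M^*$, and use $W(M)\le W(M^*)$ for larger $M$. In both cases
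$$W(M)=O(n^3/\sqrt M+\lambda^{1/3}n^2).$$
Theorem 6 now gives $\lambda^{1/3}n^2=\Omega(n^3\sqrt{p/S})$, which rearranges to the claim. ∎

This tradeoff is tight up to logarithmic factors for $p\le n^2/\log n$. Following the hybrid of [1], run CO2 for $a$ levels, where $4^a\le p$, and then run CO3 with stack allocation. This program is static, has optimal serial cache complexity, and has span $O(2^a\log^2n)$. At depth $a+b$, at most $\min\{p,4^a8^b\}$ calls are live, each holding $O(n^2/4^{a+b})$ words. Summing over $b$ gives space $O((p/4^a)^{1/3}n^2)$.

## V. Conclusion and Related Works

**Concluding Remarks:** Classical MM can have optimal work, span and serial cache complexity while using only $O(\log n)$ extra words per processor. The factor $\sqrt p$ in the span of STAR-MM is unavoidable for static programs with the same other bounds, and it disappears when a task may take over an unfinished traversal.

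A factor of $\sqrt{\log n}$ remains between our upper and lower bounds on the parallel cache overhead. We do not improve the Strassen variants in [1], and we have not evaluated RELAY-MM experimentally.

**Related Works:** The closest work is Tang's [1], from which we take the problem, the use of busy leaves, and the idea of letting storage decisions depend on actual concurrency. Blelloch and Gu [6] give race-free cache-oblivious algorithms of low span that use temporary matrices. Tang and Gao [16] partition the computation using knowledge of $p$. Ahmad et al. [17] study space and span for Strassen's algorithm under binary forking. RELAY-MM meets the space and span requirements of the strong parallel in-place model of Gu, Obeya and Shun [15].

Extracting parallelism from a sequential computation on demand is an established idea. It appears in lazy task creation [13] and in the adaptive algorithms of Roch, Traoré and Bernard [14]. The write-then-read exchange on `cur` and `stop` is Dekker's handshake, also used in the Cilk-5 deque [12]. We combine it with the reserved cell, so that a takeover needs neither waiting nor a temporary block. Charging cache misses to the subproblems affected by steals follows Frigo and Strumpen [8] and Cole and Ramachandran [7].

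The use of Loomis–Whitney in Theorem 6 follows Irony, Toledo and Tiskin [10], whose distributed-memory bound has the same form. Their memory limit includes all replicas of the inputs. Here the caches may hold arbitrarily many replicas that do not count toward $S$, so we count unfinished partial sums instead. Comparing one oblivious computation under two choices of cache parameters was used for sorting by Brodal and Fagerberg [18].
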